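\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Convergence Proof for Quantized Distributed Mirror Descent with Delayed Subgradients over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Yu and Ho bounded the error of a distributed mirror descent method with adaptive quantization, delayed subgradients and a time-varying network. This paper gives a short, self-contained proof of their theorem, including its explicit constants. The proof uses no products of weight matrices, no mixing estimate and no average state. Two applications of the triangle inequality to the sum of pairwise distances between agents bound the total length of all communication links. Disagreement and delay are both distances along paths of such links, so one estimate controls them together. The resulting bound implies the original one, and hence the rate $O(1/\sqrt{T})$, and has a milder dependence on the network size and the delay.

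\textbf{Keywords:} Distributed Mirror Descent, Quantization, Delay, Time-Varying Network, Potential Function.
\end{abstract}

\section{Introduction}

In distributed optimization, agents with private convex costs seek a common minimizer by exchanging messages with their neighbors. In practice the links change, the messages have finitely many bits, and the subgradients arrive late. In \cite{AD}, the authors study mirror descent and dual averaging with delayed gradients. In \cite{Li}, the authors treat delayed mirror descent on a time-varying network. In \cite{Doan}, the authors combine the distributed subgradient method with adaptive quantization. In \cite{Yu}, the authors analyze distributed mirror descent with noisy links. In \cite{LYH}, Liu, Yu and Ho handle changing links, quantization and delay in one algorithm. Their main result, \cite[Theorem 1]{LYH}, is an explicit error bound from which their convergence conditions and rates follow.

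The proof in \cite{LYH} takes the standard route. The states are expanded in products of weight matrices and compared with their average, and the products are controlled by a geometric mixing theorem, which is a substantial result in its own right (see \cite{NOOT}). The delay then needs another estimate. There are ten lemmas in all, two of them quoted without proof. The recent monograph \cite[Section 2.3]{YPS} uses the same route for a fixed network with neither delay nor quantization. In \cite{Alg}, the author gives a one-step Lyapunov analysis of gradient tracking on time-varying networks, which still rests on a contraction bound for matrix products. In \cite{Qiu}, the authors simplify the analysis of distributed mirror descent for relatively smooth costs by passing to a different algorithm, which averages in the dual space.

The tool used here comes from load balancing. In \cite{DFGN}, the authors use the sum of pairwise differences of scalar loads as a potential, and show that exact averaging along a matching lowers it by at least the sum of the matched differences. This inequality, and its combination with a path argument, can be found in \cite[Lemmas 7 and 12]{GMPS}. These works are the closest antecedents of Lemma \ref{lem:net} below. Summing link lengths over time is also the idea of the total $s$-energy \cite{Cha}, and related summability and averaging inequalities appear in \cite{HT,PCC}. The facts we use about a single mirror step are classical \cite{CT,BT,GLZ}, and we include their proofs.

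This paper makes three contributions. (i) We extend the load balancing inequality to vector states, arbitrary doubly stochastic weights and inexact averaging, with a two-line proof. It replaces the mixing theorem, the expansion of the states and the geometric sums.

(ii) We measure each link from the sender's state to the receiver's \emph{next} state. An agent's own motion is then a link too, and the delay needs no separate analysis. The whole proof consists of three short lemmas and uses only elementary convexity.

(iii) The bound improves. In the notation below, the coefficient of $\frac{G^2}{\sigma_\phi T}\sum_t\alpha(t)$ falls from at least $8N^3B(1+N\tau)/\theta$ to $4N^2(2B+\tau)/\theta$, and the term quadratic in the quantization error disappears.

Sections 2 and 3 give the notation and assumptions, and Section 4 recalls the algorithm. Section 5 proves the error bound and deduces the results of \cite{LYH}. Section 6 settles a point of normalization by an example, and Section 7 concludes. The constants are compared in the Appendix.

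\section{Notation and Definition}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^n$, $\mathbf{1}$ for the all-ones vector, and $\mathrm{Proj}_{\X}$ for the Euclidean projection onto a closed convex set $\X$, which is nonexpansive. The agents form the set $\V=\{1,\dots,N\}$, and sums over $i,j,k$ run over $\V$.

\subsection{Uniform Quantization}

Fix an integer $K\ge1$. The scalar quantizer with midpoint $z$ and half-width $d$ clips its input to $[z-d,z+d]$ and rounds it down to the grid $\{z-d+2rd/K: r=0,\dots,K\}$. For $z,d,x\in\mathbb{R}^n$, let $\widehat Q(z,d,x)$ be the result of doing this to $x$ in each coordinate. The only property we need is
\begin{equation}\label{eq:Q}
\|\widehat Q(z,d,x)-z\|\le\|d\|.
\end{equation}

\section{Optimization Problem over a Time-Varying Network}

Let $\X\subset\mathbb{R}^n$ be nonempty, compact and convex, let $f_1,\dots,f_N$ be convex on $\X$, and let $x^*$ solve
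\begin{equation}\label{eq:problem}
\min_{x\in\X}\ f(x)=\frac1N\sum_i f_i(x).
\end{equation}
The factor $1/N$ is absent from the problem statement of \cite{LYH}, but is used in its proofs and simulations. Corollary \ref{cor:LYH} covers both normalizations.

At time $t\ge0$ the agents communicate over a directed graph $(\V,\mathcal{E}(t))$ with weights $p_{ij}(t)\ge0$.

\begin{ass}\label{as:ds}
Every row and every column of the matrix $(p_{ij}(t))$ sums to $1$.
\end{ass}

\begin{ass}\label{as:conn}
For some $\theta\in(0,1)$, we have $p_{ij}(t)\ge\theta$ whenever $i=j$ or $(i,j)\in\mathcal{E}(t)$. For some integer $B\ge1$ and every integer $c\ge0$, the edges in $\mathcal{E}(cB+1)\cup\dots\cup\mathcal{E}(cB+B)$ make $\V$ strongly connected.
\end{ass}

Let $\phi:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable and $\sigma_\phi$-strongly convex, with Bregman divergence $V_\phi(a,b)=\phi(a)-\phi(b)-\langle\nabla\phi(b),a-b\rangle$.

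\begin{ass}\label{as:lip}
The map $\nabla\phi$ is $L_\phi$-Lipschitz on $\X$.
\end{ass}

\begin{ass}\label{as:sep}
For every $a\in\X$, the function $V_\phi(a,\cdot)$ is convex on $\X$.
\end{ass}

\begin{ass}\label{as:bdd}
Each $f_i$ has a subgradient of norm at most $G$ at each point of $\X$, and only such subgradients are used. Moreover, $V_\phi\le D_\phi$ on $\X\times\X$.
\end{ass}

These are the five assumptions of \cite{LYH}, except that Assumptions \ref{as:lip} and \ref{as:sep} are imposed there on all of $\mathbb{R}^n$. By Assumption \ref{as:bdd}, each $f_i$ is $G$-Lipschitz on $\X$. Since $V_\phi(a,b)\ge\frac{\sigma_\phi}2\|a-b\|^2$, the diameter of $\X$ is at most $R=\sqrt{2D_\phi/\sigma_\phi}$. We also have the three-point inequality
\begin{equation}\label{eq:three}
V_\phi(a,b)-V_\phi(a,c)\le\langle\nabla\phi(b)-\nabla\phi(c),\,b-a\rangle ,
\end{equation}
because the right side minus the left side expands to $V_\phi(b,c)\ge0$.

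\section{Quantized Mirror Descent with Delayed Subgradients}

For $y\in\X$ and $h\in\mathbb{R}^n$, let $M(y,h)=\arg\min_{x\in\X}\{\langle h,x\rangle+V_\phi(x,y)\}$. The optimality condition for $x=M(y,h)$ is
\begin{equation}\label{eq:opt}
\langle\nabla\phi(x)-\nabla\phi(y),\,x-a\rangle\le\langle h,\,a-x\rangle\qquad(a\in\X).
\end{equation}
Fix an integer delay $\tau\ge0$ and non-increasing sequences $\alpha(t),\beta(t)\in(0,1]$.

\medskip
\noindent\textbf{Algorithm 1} (\cite{LYH}). Choose $x_i(0)=z_i(0)$ and $\ty_i(-\tau),\dots,\ty_i(-1)$ in $\X$. Let $g_i(s)$ denote a subgradient of $f_i$ at $\ty_i(s)$, and let $d(t)=G\alpha(t)\beta(t)\mathbf{1}/\sigma_\phi$. For $t=0,1,\dots$, each agent $i$ computes
\begin{align*}
\ty_i(t)&=\mathrm{Proj}_{\X}\Big\{\sum_j p_{ij}(t)\,\widehat Q\big(z_j(t),d(t),x_j(t)\big)\Big\},\\
z_i(t+1)&=M\big(\ty_i(t),\ \alpha(t+1)(1-\beta(t+1))\,g_i(t-\tau)\big),\\
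x_i(t+1)&=M\big(\ty_i(t),\ \alpha(t+1)\,g_i(t-\tau)\big).
\end{align*}
The output of agent $l$ at time $T\ge1$ is $\hat x_l(T)=\frac1T\sum_{t=1}^Tx_l(t)$.

\medskip
The first lemma says that each round is close to exact averaging. Put
\[
v_i(t)=\sum_jp_{ij}(t)x_j(t)\in\X,\qquad E(t)=\frac{Gn}{\sigma_\phi}\alpha(t)\beta(t),\qquad \eps(t)=\frac{G\alpha(t)}{\sigma_\phi}+2E(t).
\]

\begin{lem}\label{lem:step}
For all $i\in\V$ and $t\ge0$, we have $\|x_i(t+1)-\ty_i(t)\|\le G\alpha(t)/\sigma_\phi$ and $\|\ty_i(t)-v_i(t)\|\le2E(t)$. Consequently,
\begin{equation}\label{eq:avg}
\Big\|x_i(t+1)-\sum_jp_{ij}(t)x_j(t)\Big\|\le\eps(t).
\end{equation}
\end{lem}

\begin{proof}
Let $x=M(y,h)$ and $x'=M(y,h')$. Add \eqref{eq:opt} for $x$ with $a=x'$ to \eqref{eq:opt} for $x'$ with $a=x$. By strong convexity, $\sigma_\phi\|x-x'\|^2\le\langle h'-h,x-x'\rangle$, so $M(y,\cdot)$ is $1/\sigma_\phi$-Lipschitz. Since $M(y,0)=y$ and $\alpha(t+1)\le\alpha(t)$, the first bound follows.

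The same Lipschitz property gives $\|x_j(t)-z_j(t)\|\le G\alpha(t)\beta(t)/\sigma_\phi\le E(t)$, which is trivial for $t=0$. As $\|d(t)\|\le E(t)$, the quantized value of $x_j(t)$ is within $2E(t)$ of $x_j(t)$ by \eqref{eq:Q}. Averaging and then applying $\mathrm{Proj}_{\X}$, which fixes $v_i(t)$, gives the second bound.
\end{proof}

\section{Main Results}

\subsection{Convergence Analysis}

Let $\Delta(t)$ be the diameter of the set $\{x_i(s): i\in\V,\ t\le s\le t+\tau\}$. The subgradient $g_i(t-1)$ is evaluated at $\ty_i(t-1)$ and is used to produce $x_i(t+\tau)$. By Lemma \ref{lem:step}, the point $\ty_i(t-1)$ is within $\eps(t-1)$ of $x_i(t)$. It is therefore within $\Delta(t)+\eps(t-1)$ of both $x_l(t)$ and $x_i(t+\tau)$. Hence, for $t\ge1$,
\begin{align*}
f_i(x_l(t))-f_i(x^*)&\le\langle g_i(t-1),\ty_i(t-1)-x^*\rangle+G\|x_l(t)-\ty_i(t-1)\|\\
&\le\langle g_i(t-1),x_i(t+\tau)-x^*\rangle+2G\big(\Delta(t)+\eps(t-1)\big).
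\end{align*}
Average over $i$, sum over $t$ and use the convexity of $f$:
\begin{equation}\label{eq:split}
T\big(f(\hat x_l(T))-f(x^*)\big)\le\frac1N\sum_{t=1}^T\sum_i\langle g_i(t-1),x_i(t+\tau)-x^*\rangle+2G\sum_{t=1}^T\big(\Delta(t)+\eps(t-1)\big).
\end{equation}
Lemma \ref{lem:md} bounds the first term by the usual telescoping argument. Lemma \ref{lem:net} bounds the diameters in the second.

\begin{lem}\label{lem:md}
The first term on the right of \eqref{eq:split} is at most
\[
\frac{D_\phi}{\alpha(T+\tau)}+2L_\phi R\sum_{s=\tau+1}^{T+\tau}\frac{E(s)}{\alpha(s)}.
\]
\end{lem}

\begin{proof}
Write $s=t+\tau$, so that $x_i(s)=M(\ty_i(s-1),\alpha(s)g_i(t-1))$. By \eqref{eq:three} and \eqref{eq:opt},
\[
\alpha(s)\langle g_i(t-1),x_i(s)-x^*\rangle\le V_\phi(x^*,\ty_i(s-1))-V_\phi(x^*,x_i(s)).
\]
By \eqref{eq:three}, Assumption \ref{as:lip} and Lemma \ref{lem:step}, followed by Assumption \ref{as:sep},
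\[
V_\phi(x^*,\ty_i(s))\le V_\phi(x^*,v_i(s))+2L_\phi RE(s)\le\sum_jp_{ij}(s)V_\phi(x^*,x_j(s))+2L_\phi RE(s).
\]
Add these two inequalities and average over $i$. The terms $V_\phi(x^*,x_j(s))$ cancel, because the columns sum to $1$. With $U(s)=\frac1N\sum_iV_\phi(x^*,\ty_i(s))\in[0,D_\phi]$, we get
\[
\frac1N\sum_i\langle g_i(t-1),x_i(s)-x^*\rangle\le\frac{U(s-1)-U(s)}{\alpha(s)}+2L_\phi R\frac{E(s)}{\alpha(s)}.
\]
Now sum over $s$. Since $1/\alpha$ is non-decreasing,
\[
\sum_{s=\tau+1}^{T+\tau}\frac{U(s-1)-U(s)}{\alpha(s)}\le\frac{U(\tau)}{\alpha(\tau+1)}+\sum_{s=\tau+1}^{T+\tau-1}U(s)\Big(\frac1{\alpha(s+1)}-\frac1{\alpha(s)}\Big)\le\frac{D_\phi}{\alpha(T+\tau)}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:net}
Under Assumptions \ref{as:ds} and \ref{as:conn}, let $x_i(t)$ be any vectors satisfying \eqref{eq:avg} for some numbers $\eps(t)$. Put $A=\sum_i\|x_i(0)\|$, $S=A+N\sum_{t=0}^{T+\tau}\eps(t)$ and $m=2B-1+\tau$. Then
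\[
\sum_{t=1}^T\Delta(t)\le\frac{2NmS}{\theta}.
\]
\end{lem}

\begin{proof}
The claim involves no state after time $T+\tau$. We may therefore replace all rounds $t>T+\tau$ by exact averaging, and take $\eps(t)=0$ for them. Define
\[
\Psi(t)=\sum_{i,k}\|x_i(t)-x_k(t)\|,\qquad W(t)=\sum_{i,j}p_{ij}(t)\|x_i(t+1)-x_j(t)\|.
\]
By \eqref{eq:avg} and the triangle inequality, every vector $u$ satisfies
\begin{equation}\label{eq:u}
\|u-x_k(t+1)\|\le\sum_jp_{kj}(t)\|u-x_j(t)\|+\eps(t).
\end{equation}
The terms of $\Psi(t+1)$ with $k=i$ vanish. Apply \eqref{eq:u} with $u=x_i(t+1)$ to the others, and note that $\sum_{k\ne i}p_{kj}(t)=1-p_{ij}(t)$. This gives the first line below. The second is \eqref{eq:u} summed over all $k$ and over $u=x_1(t),\dots,x_N(t)$.
\begin{align*}
\Psi(t+1)+W(t)&\le\sum_{i,j}\|x_i(t+1)-x_j(t)\|+N^2\eps(t)\\
&\le\Psi(t)+2N^2\eps(t).
\end{align*}
Since $\Psi\ge0$ and $\Psi(0)\le2NA$, summing over $t$ yields
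\begin{equation}\label{eq:total}
\sum_{t\ge0}W(t)\le2NS.
\end{equation}

Fix $t\ge1$. Form an undirected graph on the pairs $(i,s)$ with $i\in\V$ and $t\le s\le t+m$. Join $(j,s)$ to $(i,s+1)$ whenever $p_{ij}(s)\ge\theta$, by a link of length $\|x_i(s+1)-x_j(s)\|$. This graph is connected by Assumption \ref{as:conn}. Indeed, the copies of any one agent form a path, and the $m\ge2B-1$ rounds $t,\dots,t+m-1$ include a full block $cB+1,\dots,cB+B$, whose edges connect these paths.

Any two of the states that define $\Delta(t)$ are thus joined by a path using no link twice. So $\Delta(t)$ is at most the total length of the links, and
\[
\theta\Delta(t)\le W(t)+\dots+W(t+m-1).
\]
On summing over $t$, each $W(s)$ occurs at most $m$ times, and \eqref{eq:total} finishes the proof.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:ds}--\ref{as:bdd} hold, and put $C=4N(2B+\tau)/\theta$. For every $l\in\V$ and $T\ge1$, Algorithm 1 satisfies
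\begin{equation}\label{eq:main}
f(\hat x_l(T))-f(x^*)\le\frac{D_\phi}{T\alpha(T+\tau)}+\frac{2L_\phi R}{T}\sum_{t=0}^{T+\tau}\frac{E(t)}{\alpha(t)}+\frac{CG}{T}\Big\{A+N\sum_{t=0}^{T+\tau}\Big(\frac{G\alpha(t)}{\sigma_\phi}+2E(t)\Big)\Big\}.
\end{equation}
\end{thm}

\begin{proof}
The expression in braces is $S$. We have $\sum_{t=1}^T\eps(t-1)\le S\le2NS/\theta$. By Lemma \ref{lem:net}, the second term of \eqref{eq:split} is then at most $4GN(m+1)S/\theta=CGS$. Add the bound of Lemma \ref{lem:md} and divide by $T$.
\end{proof}

To state the bound of \cite{LYH}, put
\[
\omega=\Big(1-\frac\theta{4N^2}\Big)^{-2},\qquad\gamma=\Big(1-\frac\theta{4N^2}\Big)^{1/B},\qquad\kappa=\frac\omega{1-\gamma},\qquad\tilde B=2N+N^2\kappa .
\]
(The constant $\tilde B$ is also called $B$ there.) With all sums over $0\le t\le T+\tau$, let
\begin{align*}
\mathcal{R}(T)={}&\Big\{(2\tilde B+1)\tau+\frac12+\frac{2\tilde B}N\Big\}\frac{G^2}{\sigma_\phi T}\sum_t\alpha(t)+\big\{(6\tilde B+3)N\tau+6\tilde B+3N\big\}\frac GT\sum_tE(t)\\
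&+2\kappa(1+N\tau)\frac{GA}T+(8N^2+2)\frac{L_\phi}T\sum_t\frac{E^2(t)}{\alpha(t)}+(2N+1)\frac{L_\phi R}T\sum_t\frac{E(t)}{\alpha(t)}.
\end{align*}

\begin{cor}\label{cor:LYH}
Under Assumptions \ref{as:ds}--\ref{as:bdd}, the bound of \cite[Theorem 1]{LYH} holds:
\begin{equation}\label{eq:LYH}
f(\hat x_l(T))-f(x^*)\le\mathcal{R}(T)+\frac{D_\phi}{T\alpha(T+\tau)}.
\end{equation}
In fact we have the stronger inequality
\begin{equation}\label{eq:sum}
\sum_i\big(f_i(\hat x_l(T))-f_i(x^*)\big)\le\mathcal{R}(T)+\frac{ND_\phi}{T\alpha(T+\tau)}.
\end{equation}
\end{cor}

\begin{proof}
This is a term-by-term comparison with \eqref{eq:main}, carried out in the Appendix.
\end{proof}

\begin{rmk}
Algorithm 1 produces $x_i(t+1)$ with stepsize $\alpha(t+1)$, whereas the optimality conditions in \cite{LYH} are written with $\alpha(t)$. The proof above treats the algorithm as stated, and needs no bound on $\alpha(t)/\alpha(t+1)$.
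\end{rmk}

\subsection{Choice of Stepsize and Quantization Parameter}

The convergence conditions and rates of \cite[Section 5.2]{LYH} can be read off from Theorem \ref{thm:main}.

\begin{cor}
Let Assumptions \ref{as:ds}--\ref{as:bdd} hold. If $T\alpha(T)\to\infty$ and $\frac1T\sum_{t=1}^T(\alpha(t)+\beta(t))\to0$, then $f(\hat x_l(T))\to f(x^*)$ for every delay $\tau$. If $\alpha(t)=(t+1)^{-\rho_1}$ and $\beta(t)=(t+1)^{-\rho_2}$ with $0<\rho_1,\rho_2<1$, the error is $O(T^{-\min\{\rho_1,\rho_2,1-\rho_1\}})$. In particular, it is $O(1/\sqrt T)$ when $\rho_1=\frac12\le\rho_2$.
\end{cor}

\begin{proof}
We have $\alpha(t)\le1$ and $E(t)\le E(t)/\alpha(t)=Gn\beta(t)/\sigma_\phi$. Hence the right side of \eqref{eq:main} is
\[
O\Big(\frac1{T\alpha(T+\tau)}+\frac1T\sum_{t=0}^{T+\tau}\big(\alpha(t)+\beta(t)\big)\Big).
\]
The first claim follows because $(T+\tau)/T\to1$. The rates follow because $\sum_{t=0}^{T+\tau}(t+1)^{-\rho}=O(T^{1-\rho})$ for $0<\rho<1$.
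\end{proof}

\section{An Example}

We show that the factor $N$ in \eqref{eq:sum} cannot be reduced. Let $N\ge2$, $\X=[0,1]$, $\phi(x)=x^2/2$, $f_i(x)=1-x$, $x_i(0)=0$, $p_{ij}(t)=1/N$ and $\tau=0$. Take $\alpha(t)=\beta(t)=1/T$ for $t\le T$. Then $G=\sigma_\phi=L_\phi=1$ and $D_\phi=\frac12$, so
\[
\mathcal{R}(T)=O(1/T),\qquad\frac{D_\phi}{T\alpha(T)}=\frac12 .
\]
By \eqref{eq:avg} and induction, $x_i(t)\le t(1/T+2/T^2)$ for $t\le T$. Thus $\hat x_l(T)\le\frac12+O(1/T)$, and the left side of \eqref{eq:sum} is at least $N/2-O(1/T)$.

In particular, \eqref{eq:LYH} would be false for $f=\sum_if_i$. So \cite[Theorem 1]{LYH} must be read with the normalization \eqref{eq:problem} used in its proof, and \eqref{eq:sum} is its correct form for the sum.

\section{Conclusion}

The main theorem of \cite{LYH} follows from two telescoping sums, one of Bregman divergences and one of pairwise distances between agents. The second bounds disagreement and delay together, and takes the place of the mixing theory for products of stochastic matrices. Lemma \ref{lem:net} uses nothing about the algorithm beyond \eqref{eq:avg} and holds in any norm, so it applies to other methods built on inexact doubly stochastic averaging.

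\section{Appendix}

\subsection{Proof of Corollary \ref{cor:LYH}}

Let $q=\theta/(4N^2)$. Then $1-\gamma\le-\ln\gamma=-\frac1B\ln(1-q)\le\frac q{B(1-q)}$. Since $\omega=(1-q)^{-2}$, this gives $\kappa\ge B/q=4N^2B/\theta$. Therefore
\[
NC\le\kappa(2+\tau)\le\Lambda,\qquad\text{where }\Lambda=2\kappa(1+N\tau).
\]
Multiply \eqref{eq:main} by $N$. Its first term becomes the last term of \eqref{eq:sum}. Using $\tilde B\ge N^2\kappa$, the other coefficients compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
term & coefficient in $N\times\eqref{eq:main}$ & coefficient in $\mathcal{R}(T)$\\ \hline
$GA/T$ & $NC$ & $\Lambda$\\
$\frac{G^2}{\sigma_\phi T}\sum_t\alpha(t)$ & $N^2C$ & at least $N\Lambda$\\
$\frac GT\sum_tE(t)$ & $2N^2C$ & at least $3N^2\Lambda$\\
$\frac{L_\phi R}T\sum_tE(t)/\alpha(t)$ & $2N$ & $2N+1$\\
$\frac{L_\phi}T\sum_tE^2(t)/\alpha(t)$ & $0$ & $8N^2+2$
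\end{tabular}
\end{center}
In each row the middle entry is at most the right entry, which proves \eqref{eq:sum}. Dividing by $N$ and using $\mathcal{R}(T)/N\le\mathcal{R}(T)$ gives \eqref{eq:LYH}.\qed

\end{document}
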